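# A doubly exponential critical angle for the augmented Lagrangian algorithm with one penalty per constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian algorithm for saddle-point systems with an unsymmetric positive definite (1,1) block converges for every fixed penalty matrix. We ask how unsymmetric that block may be if each constraint has its own penalty and the penalties may change arbitrarily at every step. We show that there is a positive critical angle for the numerical range that depends only on the number $m$ of constraints and their rank $s$. No condition number enters. For $4\le s\le m$, the critical angle lies between $m^{-20\cdot 2^s}$ and $2(m-s+2)^{-2^s/16}$, so it is doubly exponentially small in the rank. The lower bound follows from an area inequality for the iterates, and the upper bound from an explicit elimination scheme. The same bounds hold for the Gauss–Seidel method with arbitrary ordering.

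## 1. Introduction

Our subject is the linear system

$$
A\begin{pmatrix}x\\y\end{pmatrix}:=\begin{pmatrix}G&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}
$$

where $B\in\mathbb R^{n\times m}$ has rank $s\ge1$, $m\ge2$, and the symmetric part of $G\in\mathbb R^{n\times n}$ is positive definite. We assume that a solution $(x_*,y_*)$ exists. For $0\le\theta<\pi/2$, we say that such a $G$ has *angle at most $\theta$* if

$$
|\operatorname{Im}x^*Gx|\le\tan\theta\,\operatorname{Re}x^*Gx\qquad\text{for all }x\in\mathbb C^n .
$$

Angle zero means that $G$ is symmetric positive definite (SPD). The bound on the angle passes to $G^{-1}$, and to $V^TGV$ when $V$ has full column rank.

Awanou and Lai [1] proved convergence of the augmented Lagrangian algorithm for unsymmetric $G$. Huang, Dai, Orban and Saunders [5] write it as a splitting, called SPAL, that places an SPD weight $\omega Q$ in the (2,2) block. In the present setting their results give convergence for every fixed weight and for $B$ of any rank. They also analyze an inexact version, and leave the practical choice of $\omega$ and $Q$ open. A recent study of the iteration is due to Farrell, Neilan, Parker and Scott [4].

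In optimization it is common, following Powell [10], to give each constraint its own penalty and to adjust the penalties during the run. For symmetric $G$, every step improves the dual objective, whatever the weight. For unsymmetric $G$ there is no dual objective, and the norm $\|y_k-y_*\|_Q$ used in [1] depends on the weight. The variable metric theory of Combettes and Vũ [3, Theorem 4.1] covers weights with $W_{k+1}\preceq(1+\eta_k)W_k$ and $\sum\eta_k<\infty$. That condition excludes every nonconstant periodic schedule.

We ask how much asymmetry is compatible with a free choice of the penalties. Define the *critical angle* $\theta(m,s)$ as the supremum of those $\theta$ for which the algorithm converges for every system (1.1) with $m$ constraints, rank $s$ and angle at most $\theta$, every starting point, and every bounded sequence of positive diagonal weights. Since $G$, $B$ and the weights may be arbitrarily ill-conditioned, a perturbation argument does not show that $\theta(m,s)>0$. We prove that

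$$
m^{-20\cdot2^s}\ \le\ \theta(m,s)\ \le\ 2\,(m-s+2)^{-2^s/16}\qquad(4\le s\le m).\tag{1.2}
$$

The closest earlier work concerns relaxation and projection methods. Gauss–Seidel relaxation with arbitrary ordering converges for SPD matrices [9] and under generalized diagonal dominance [2]. Kirchheim, Kopecká and Müller [6, 7] bound the displacement of an orbit of orthogonal projections onto subspaces of finite dimension or codimension by the sum of its squared steps, uniformly in the angles between the subspaces. Inequality (2.8) below is of their type. We also need a bound on the *area* swept by the orbit, and our steps are oblique. Our counterexample uses high powers of a product of projections to imitate a new projection, as Kopecká and Müller do in [8], following Paszkiewicz. We combine this device with the squaring familiar from Fourier–Motzkin elimination. We know of no earlier result that gives either side of (1.2).

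Section 2 states the algorithm. The area inequality, the convergence theorem and the counterexample occupy sections 2.1, 2.2 and 2.3. Section 3 treats the inexact algorithm, Gauss–Seidel relaxation and products of projections. Section 4 concludes.

### Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and the 2-norm. For a subspace $F$, $P_F$ is the orthogonal projector onto $F$, and $P_F^\perp=I-P_F$. The symbol $\oplus$ forms block diagonal matrices.

## 2. Augmented Lagrangian algorithm with variable diagonal weights

Replacing $\omega Q$ in SPAL by a diagonal matrix $W_k$ gives the following method.

> **Algorithm 1.** Given $y_0\in\mathbb R^m$, for $k=0,1,\dots$ choose $W_k=\operatorname{diag}(w_{k,1},\dots,w_{k,m})$ with positive entries and solve
> $$
> M_k\begin{pmatrix}x_{k+1}\\y_{k+1}\end{pmatrix}=\begin{pmatrix}f\\W_ky_k+g\end{pmatrix},\qquad M_k=\begin{pmatrix}G&B\\-B^T&W_k\end{pmatrix}.
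> $$

Each $M_k$ is positive definite and hence nonsingular. We first reduce the iteration to $\mathbb R^s$.

**Lemma 2.1.** *Suppose $G$ has angle at most $\theta$. Then $B^TG^{-1}B=C^TJC$, where $C\in\mathbb R^{s\times m}$ has the same nullspace as $B$, and $J=I+K$ with $K^T=-K$ and $\|K\|\le\tan\theta$. The vectors $z_k=C(y_k-y_*)$ satisfy*

$$
z_k-z_{k+1}=CW_k^{-1}C^TJz_{k+1}.\tag{2.1}
$$

*Moreover, $d_k:=\langle z_k-z_{k+1},Jz_{k+1}\rangle=\|W_k^{-1/2}C^TJz_{k+1}\|^2$, and*

$$
\|z_k\|^2-\|z_{k+1}\|^2=\|z_k-z_{k+1}\|^2+2d_k-2\langle z_k,Kz_{k+1}\rangle.\tag{2.2}
$$

*Proof.* Write $G^{-1}=X(I+K_0)X$ with $X$ SPD, $K_0$ skew-symmetric and $\|K_0\|\le\tan\theta$. Factor $XB=UC$, where $U$ has $s$ orthonormal columns, and put $K=U^TK_0U$.

The first block row gives $x_{k+1}-x_*=-G^{-1}B(y_{k+1}-y_*)$. The second then gives $W_k(y_k-y_{k+1})=C^TJz_{k+1}$, which implies (2.1) and the formula for $d_k$. Expanding $\|z_{k+1}+(z_k-z_{k+1})\|^2$ gives (2.2). ∎

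The last term of (2.2) is a multiple of a signed area. We must show that its sum is dominated by the sum of the other two terms, uniformly in $C$.

### 2.1. An area inequality

In this section $\|K\|\le1$, so $\|z\|\le\|Jz\|\le\sqrt2\|z\|$. For any subspace $F$, the identity $\|z\|^2=\langle P_Fz,Jz\rangle+\langle z,P_F^\perp Jz\rangle$ gives

$$
\|z\|\le2\|P_Fz\|+\|P_F^\perp Jz\|.\tag{2.3}
$$

Let $\Omega$ be a skew-symmetric bilinear form on $\mathbb R^s$ with $|\Omega(z,z')|\le\|z\|\|z'\|$. The *area* of a polygon is

$$
[z_0,\dots,z_N]:=\sum_{j<N}\Omega(z_j,z_{j+1})-\Omega(z_0,z_N)=\sum_{j<N}\Omega(z_j-z_0,z_{j+1}-z_j).
$$

Deleting the vertices strictly between $z_a$ and $z_b$ subtracts $[z_a,\dots,z_b]$ from the area.

The plan is to coarsen the orbit $s$ times. After $l$ coarsenings, each step lies near one of finitely many subspaces of codimension $l$ and is nearly orthogonal to it. After $s$ coarsenings, each step lies near the origin and sweeps little area.

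We define families $\mathcal F_l$ of subspaces of codimension $l$ and finite sets $\mathcal U_l$ of vectors. Let $\mathcal F_0=\{\mathbb R^s\}$, and let $\mathcal U_0$ consist of the columns $c_1,\dots,c_m$ of $C$. For $0\le l<s$:

- $\mathcal F_{l+1}$ consists of the subspaces $F\cap u^\perp$ with $F\in\mathcal F_l$. Here $u$ is either a member of $\mathcal U_l$ with $P_Fu\ne0$, or one chosen leading right singular vector of $P_{F'}^\perp P_F$ for each $F'\in\mathcal F_l\setminus\{F\}$.
- $\mathcal U_{l+1}$ consists of the vectors $P_Fu$ with $F\in\mathcal F_l$ and $u\in\mathcal U_l$, together with one orthonormal eigenbasis of each $P_F$ and of each $P_F-P_{F'}$, for distinct $F,F'\in\mathcal F_l$.

Every $\mathcal U_l$ spans $\mathbb R^s$. Hence no $\mathcal F_l$ is empty, and $\mathcal F_s$ contains only the zero subspace. Both $\mathcal F_l$ and $\mathcal U_l$ have at most $\nu_l$ members, where $\nu_0=m$ and $\nu_{l+1}=(s+1)\nu_l^2$. Since $s+1\le m^2$,

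$$
\nu_l\le((s+1)m)^{2^l}\le m^{3\cdot2^l}.\tag{2.4}
$$

**Definition 2.2.** For $p\in F\in\mathcal F_l$, let

$$
E_l(F,p)=\{\xi\in F:\ |\langle u,\xi\rangle|\le|\langle u,p\rangle|\ \text{ for all }u\in\mathcal U_l\}.
$$

A pair $(z,z')$ is an *$l$-step of size $h$*, with subspace $F$ and anchor $p$, if

$$
\|Jz-p\|\le h,\qquad\|Jz'-p\|\le h,\qquad|\langle\xi,z'-z\rangle|\le h^2\quad\text{for all }\xi\in E_l(F,p).
$$

An *$l$-chain* is a sequence $z_0,\dots,z_N$ in which each $(z_j,z_{j+1})$ is an $l$-step.

An $l$-step of size $h$ satisfies $\|z'-z\|\le2h$, and is also an $l$-step of any larger size. For a chain, we denote the sizes, subspaces and anchors by $h_j$, $F_j$ and $p_j$, and put

$$
P_j=P_{F_j},\qquad\Delta_j=z_{j+1}-z_j,\qquad\varepsilon(a,b)=\Big(\sum_{a\le j<b}h_j^2\Big)^{1/2}.
$$

In the next three lemmas $l<s$ is fixed, $\nu=\nu_l$, and $\rho(p)$ is the distance from $p$ to the union of the subspaces in $\mathcal F_{l+1}$. The function $\rho$ is 1-Lipschitz.

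**Lemma 2.3.** *Let $F,F'\in\mathcal F_l$, $p\in F$ and $u\in\mathcal U_l$.*

*(a) We have $\rho(p)\|P_Fu\|\le|\langle u,p\rangle|$. An $l$-step with data $h,F,p$ satisfies $\rho(p)\|P_F(z'-z)\|\le h^2$.*

*(b) We have $\rho(p)\|P_F-P_{F'}\|\le\|(P_F-P_{F'})p\|$.*

*(c) If $q\in F^+\in\mathcal F_{l+1}$ and $\xi\in E_{l+1}(F^+,q)$, then*

$$
|\langle u,P_F\xi\rangle|\le|\langle u,p\rangle|+\|P_Fu\|\|p-q\|,\qquad\|P_F^\perp\xi\|\le\|p-q\|,
$$

*and $\|(P_F-P_{F'})\xi\|\le\|(P_F-P_{F'})q\|$.*

*(d) An $l$-step of size $h$ with anchor $p$ is an $(l+1)$-step of size $2(h+\rho(p))$.*

*Proof.* (a) If $P_Fu\neq0$, the distance from $p$ to $F\cap u^\perp$ is $|\langle u,p\rangle|/\|P_Fu\|$. This proves the first claim. Consequently $E_l(F,p)$ contains the ball of radius $\rho(p)$ in $F$, which proves the second.

(b) Let $F\neq F'$. The two subspaces have equal dimension, so $\sigma:=\|P_F-P_{F'}\|=\|P_{F'}^\perp P_F\|$. The chosen unit singular vector $v$ lies in $F$. Therefore $\|(P_F-P_{F'})p\|=\|P_{F'}^\perp P_Fp\|\ge\sigma|\langle v,p\rangle|\ge\sigma\rho(p)$.

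(c) Since $P_Fu\in\mathcal U_{l+1}$, we have $|\langle P_Fu,\xi\rangle|\le|\langle P_Fu,q\rangle|$, which gives the first inequality. Expansion in the chosen eigenbases gives $\|P_F^\perp\xi\|\le\|P_F^\perp q\|\le\|p-q\|$ and the third inequality.

(d) Choose $q\in F^+\in\mathcal F_{l+1}$ with $\|p-q\|=\rho(p)$. Both $Jz$ and $Jz'$ are within $h+\rho(p)$ of $q$. If $\xi\in E_{l+1}(F^+,q)$, then $\frac12P_F\xi\in E_l(F,p)$ by (a) and (c). Hence $|\langle\xi,z'-z\rangle|\le2h^2+2h\rho(p)$. ∎

The next lemma bounds a discrete line integral by squared step sizes. It relies on the integrand taking few values.

**Lemma 2.4.** *Consider an $l$-chain and indices $a<b$ such that $\|z_d-z_c\|\le\Lambda\,\varepsilon(c,d)$ whenever $a<c<d\le b$. Let $T_a,\dots,T_{b-1}$ be linear maps, with at most $\nu$ distinct values, that satisfy $\|T_j-T_{j-1}\|\le\lambda(h_j+h_{j-1})$ for $a<j<b$. Then*

$$
\Big\|\sum_{a\le j<b}(T_j-T_a)\Delta_j\Big\|\le2\nu\lambda\Lambda\,\varepsilon(a,b)^2 .
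$$

*Proof.* Take a minimum spanning tree of the set of values, with operator norm distances, and root it at $T_a$. For an edge $e$, let $D_e$ be the child minus the parent, and let $S_e$ be the set of values that $e$ separates from the root. Then $T_j-T_a=\sum_{e:\,T_j\in S_e}D_e$, so the sum in question equals

$$
\sum_eD_e\sum_{j:\,T_j\in S_e}\Delta_j.
$$

By minimality of the tree, a value in $S_e$ and a value outside $S_e$ are at least $\|D_e\|$ apart.

Fix $e$, and let $[c,d)$ be a maximal interval of indices with $T_j\in S_e$. Then $c>a$ and $\|D_e\|\le\lambda(h_c+h_{c-1})\le2\lambda\varepsilon(c-1,d)$. Hence

$$
\|D_e(z_d-z_c)\|\le2\lambda\Lambda\,\varepsilon(c-1,d)^2.
$$

The intervals $[c-1,d)$ are disjoint. Summing over them, and then over the fewer than $\nu$ edges, completes the proof. ∎

A chain whose total size is small compared with its distance to $\mathcal F_{l+1}$ can be replaced by a single step.

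**Lemma 2.5.** *Let $z_0,\dots,z_N$ be an $l$-chain with $\rho_0:=\rho(p_0)>0$ and $50\nu\,\varepsilon(0,N)\le\rho_0$. Put $\Lambda=16\nu$. Then*

*(i) $\|z_b-z_a\|\le\Lambda\,\varepsilon(a,b)$ for $0\le a<b\le N$;*

*(ii) $|[z_0,\dots,z_N]|\le512\,\nu^3\varepsilon(0,N)^2$;*

*(iii) $\|Jz_N-p_0\|\le\rho_0/2$, and $(z_0,z_N)$ is an $(l+1)$-step of size $2\rho_0$.*

*Proof.* (i) We use induction on $b$ and, for fixed $b$, downward induction on $a$. For $j<b$, the induction hypothesis gives

$$
\|p_j-p_0\|\le h_j+\sqrt2\|z_j-z_0\|+h_0\le25\nu\,\varepsilon(0,N)\le\rho_0/2.\tag{2.5}
$$

In particular $\rho(p_j)\ge\rho_0/2$. For $0<j<b$, comparing both anchors with $Jz_j$ shows that

$$
\|(P_j-P_{j-1})p_j\|\le\|p_j-p_{j-1}\|\le h_j+h_{j-1}.
$$

Lemma 2.3(b) now yields, for every $q$ with $\|q-p_0\|\le\rho_0$,

$$
\|P_j-P_{j-1}\|\le\frac{2(h_j+h_{j-1})}{\rho_0},\qquad\|(P_j-P_{j-1})q\|\le4(h_j+h_{j-1}).\tag{2.6}
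$$

Write $\varepsilon=\varepsilon(a,b)$. We have $P_a(z_b-z_a)=\sum P_j\Delta_j-\sum(P_j-P_a)\Delta_j$. Lemmas 2.3(a) and 2.4 give

$$
\|P_a(z_b-z_a)\|\le(2+4\nu\Lambda)\frac{\varepsilon^2}{\rho_0}\le6\nu\Lambda\frac{\varepsilon^2}{\rho_0}.\tag{2.7}
$$

Next, erase the loops from the sequence $F_a,\dots,F_{b-1}$. At most $\nu-1$ of its transitions remain, so (2.6) gives

$$
\|P_a^\perp p_{b-1}\|=\|(P_{b-1}-P_a)p_{b-1}\|\le8(\nu-1)\varepsilon.
$$

Thus $\|P_a^\perp J(z_b-z_a)\|\le h_{b-1}+8(\nu-1)\varepsilon+h_a\le8\nu\varepsilon$. By (2.3) and (2.7),

$$
\|z_b-z_a\|\le\tfrac{12}{50}\Lambda\varepsilon+\tfrac12\Lambda\varepsilon\le\Lambda\varepsilon.
$$

This proves (i), and shows that (2.5)–(2.7) hold along the whole chain.

(ii) We show by induction on $\mu$ that

$$
|[z_a,\dots,z_b]|\le2\mu\Lambda^2\varepsilon(a,b)^2
$$

if at most $\mu$ distinct subspaces occur among $F_a,\dots,F_{b-1}$. The case $\mu=0$ is trivial, and $\mu=\nu$ gives (ii).

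Write $\varepsilon=\varepsilon(a,b)$ and $F=F_a$. Let $a=j_0<\dots<j_t<b$ be the indices with $F_j=F$, and put $j_{t+1}=b$ and $\zeta_i=z_{j_i}$. Then

$$
[z_a,\dots,z_b]=\sum_{i=0}^t[z_{j_i+1},\dots,z_{j_{i+1}}]+\sum_{i=0}^t[\zeta_i,z_{j_i+1},\zeta_{i+1}]+[\zeta_0,\zeta_t,z_b]+[\zeta_0,\dots,\zeta_t].
$$

The chains in the first sum avoid $F$, so that sum has modulus at most $2(\mu-1)\Lambda^2\varepsilon^2$. By (i), the next two terms have moduli at most $2\Lambda\varepsilon^2$ and $\Lambda^2\varepsilon^2$.

For the last term, write $\zeta_i=\tilde\zeta_i+e_i$ with $e_i\in F^\perp$ and $J\tilde\zeta_i\in F$, for $0\le i\le t$. This is possible because $P_F^\perp J$ is invertible on $F^\perp$. By (2.3) and (2.7),

$$
\|e_i\|\le h_{j_i},\qquad\sum_{i<t}\|\tilde\zeta_{i+1}-\tilde\zeta_i\|\le2\sum_{i<t}\|P_F(\zeta_{i+1}-\zeta_i)\|\le\frac{12\nu\Lambda\varepsilon^2}{\rho_0}\le\frac{\Lambda\varepsilon}4 .
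$$

With indices taken modulo $t+1$,

$$
[\zeta_0,\dots,\zeta_t]=[\tilde\zeta_0,\dots,\tilde\zeta_t]+\sum_i\Omega(e_i,\tilde\zeta_{i+1}-\tilde\zeta_{i-1})+\sum_i\Omega(e_i,e_{i+1}).
$$

The modulus of this expression is at most $(\Lambda^2/16+\Lambda+1)\varepsilon^2$. Since $\Lambda\ge16$, we have $\frac{17}{16}\Lambda^2+3\Lambda+1\le2\Lambda^2$, which completes the induction.

(iii) Write $\varepsilon=\varepsilon(0,N)$. By (i), $\|Jz_N-p_0\|\le h_0+\sqrt2\Lambda\varepsilon\le\rho_0/2$. Choose $q\in F^+\in\mathcal F_{l+1}$ with $\|q-p_0\|=\rho_0$. Both $Jz_0$ and $Jz_N$ are within $2\rho_0$ of $q$.

Let $\xi\in E_{l+1}(F^+,q)$. By (2.5), $\|p_j-q\|\le3\rho(p_j)$. Lemma 2.3(a),(c) and (2.6) therefore give

$$
\tfrac14P_j\xi\in E_l(F_j,p_j),\qquad\|P_0^\perp\xi\|\le\rho_0,\qquad\|(P_j-P_{j-1})\xi\|\le4(h_j+h_{j-1}).
$$

Now decompose

$$
\langle\xi,z_N-z_0\rangle=\sum_j\langle P_j\xi,\Delta_j\rangle+\langle P_0^\perp\xi,z_N-z_0\rangle-\sum_j\langle(P_j-P_0)\xi,\Delta_j\rangle .
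$$

We bound the three terms by Definition 2.2, part (i) and Lemma 2.4, respectively. The result is $4\varepsilon^2+\rho_0\Lambda\varepsilon+8\nu\Lambda\varepsilon^2\le\rho_0^2$. ∎

**Theorem 2.6.** *Let $z_0,\dots,z_N$ be a $0$-chain. Put $\varepsilon=\varepsilon(0,N)$, $R=\max_j\|z_j\|$ and $\Gamma=m^{10\cdot2^s}/32$. Then*

$$
\|z_N-z_0\|\le\Gamma\varepsilon,\tag{2.8}
$$

$$
\Big|\sum_{j<N}\Omega(z_j,z_{j+1})\Big|\le\Gamma^2\varepsilon^2+sR^2.\tag{2.9}
$$

*Proof.* Let $\Gamma_s=2$ and $\Gamma_l=2^8\nu_l^2\Gamma_{l+1}$. We prove both inequalities for $l$-chains, with $\Gamma_l$ in place of $\Gamma$ and $(s-l)R^2$ in place of $sR^2$, by downward induction on $l$. For $l=s$ every anchor is zero. Then $\|z_j\|,\|z_{j+1}\|\le h_j$, and both claims follow.

Let $l<s$ and $\nu=\nu_l$. By enlarging the sizes and passing to the limit, we may assume that they are positive. Starting from $a=0$, let $b\in[a,N]$ be the largest index with $50\nu\,\varepsilon(a,b)\le\rho(p_a)$. If $b=N$, stop and call $z_a,\dots,z_N$ the remainder.

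Otherwise put $\hat\varepsilon=\varepsilon(a,b+1)$, so that $\rho(p_a)<50\nu\hat\varepsilon$. If $b>a$, Lemma 2.5(iii) shows that $(z_a,z_b)$ is an $(l+1)$-step of size $100\nu\hat\varepsilon$, and that $\rho(p_b)\le\frac32\rho(p_a)+h_b$. The latter inequality is trivial if $b=a$. By Lemma 2.3(d), $(z_b,z_{b+1})$ is an $(l+1)$-step of size $4h_b+3\rho(p_a)\le154\nu\hat\varepsilon$. Continue with $a=b+1$, unless the chain is exhausted.

This procedure produces an $(l+1)$-chain followed by at most one remainder. The squared sizes of the new chain sum to at most $(185\nu\varepsilon)^2$. By Lemma 2.5(i) and the induction hypothesis,

$$
\|z_N-z_0\|\le185\nu\Gamma_{l+1}\varepsilon+16\nu\varepsilon\le\Gamma_l\varepsilon .
$$

By Lemma 2.5(ii), replacing all the pieces $z_a,\dots,z_b$, including the remainder, by their chords changes $\sum\Omega(z_j,z_{j+1})$ by at most $512\nu^3\varepsilon^2$. The chord of the remainder contributes at most $R^2$. The modulus of the sum is therefore at most

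$$
\big(185^2\nu^2\Gamma_{l+1}^2+512\nu^3\big)\varepsilon^2+(s-l)R^2\le\Gamma_l^2\varepsilon^2+(s-l)R^2 .
$$

Finally, (2.4) and $8s\le4\cdot2^s$ give $\Gamma_0\le2^{8s+1}m^{6(2^s-1)}\le m^{10\cdot2^s-5}\le\Gamma$. ∎

### 2.2. Convergence analysis when the angle is small

**Theorem 2.7.** *Suppose $G$ has angle at most $\theta\le m^{-20\cdot2^s}$. The following statements hold for Algorithm 1 with arbitrary positive diagonal weights.*

*(a) We have $\|z_k\|^2\le2\|z_0\|^2$ for all $k$, and the sequences $x_k$ and $By_k$ converge.*

*(b) If $\sum_k1/w_{k,i}=\infty$ for every $i$, then $x_k\to x_*$ and $By_k\to By_*$.*

*(c) If all $w_{k,i}\le\bar w$, then $(x_k,y_k)$ converges R-linearly to a solution of (1.1). With $\gamma=4\bar w/\lambda_{\min}(CC^T)$,*

$$
\|z_k\|^2\le(1+\gamma)\Big(\frac\gamma{1+\gamma}\Big)^k\|z_0\|^2.\tag{2.10}
$$

*Proof.* (a) Put $p=Jz_{k+1}$. For $\xi\in E_0(\mathbb R^s,p)$, (2.1) gives

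$$
|\langle\xi,z_k-z_{k+1}\rangle|\le\sum_i\frac{|\langle c_i,\xi\rangle||\langle c_i,p\rangle|}{w_{k,i}}\le d_k .
$$

Thus the iterates form a $0$-chain with $h_k^2=2d_k+2\|z_k-z_{k+1}\|^2$. Sum (2.2) over $k<N$ and apply (2.9) to a multiple of the form $\langle z,Kz'\rangle$. With $R_N=\max_{k\le N}\|z_k\|$, we obtain

$$
\|z_N\|^2+\tfrac12\varepsilon(0,N)^2\le\|z_0\|^2+2\tan\theta\,\big(\Gamma^2\varepsilon(0,N)^2+sR_N^2\big).
$$

Since $\tan\theta\le2\theta$, we have $2\Gamma^2\tan\theta\le\frac14$ and $2s\tan\theta\le\frac12$. Hence, for every $N$,

$$
\|z_N\|^2+\tfrac14\varepsilon(0,N)^2\le\|z_0\|^2+\tfrac12R_N^2.
$$

It follows that $R_N^2\le2\|z_0\|^2$ and $\sum_kh_k^2\le8\|z_0\|^2$. Applying (2.8) to the tails shows that $z_k$ is a Cauchy sequence. For $k\ge1$, both $x_k-x_*$ and $B(y_k-y_*)$ are fixed linear functions of $z_k$, so they converge.

(b) Let $z_\infty=\lim z_k$. For each $i$,

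$$
\sum_k\langle c_i,Jz_{k+1}\rangle^2/w_{k,i}\le\sum_kd_k<\infty.
$$

Therefore $C^TJz_\infty=0$, and so $z_\infty=0$.

(c) Restarting at index $j$ gives $\sum_{k\ge j}d_k\le4\|z_j\|^2$. Also $d_k\ge(4/\gamma)\|z_{k+1}\|^2$. The tails $t_j=\sum_{k\ge j}\|z_k\|^2$ thus satisfy $t_{j+1}\le\gamma(t_j-t_{j+1})$ and $t_0\le(1+\gamma)\|z_0\|^2$. This proves (2.10).

With $D=W_k^{-1}$, we have

$$
y_k-y_{k+1}=DC^T(CDC^T)^{-1}(z_k-z_{k+1}).
$$

Stewart [11] proved that, for fixed $C$ of full row rank, $\|DC^T(CDC^T)^{-1}\|$ is bounded over all positive diagonal $D$. Hence $y_k$ converges R-linearly. Its limit $y_\infty$ satisfies $By_\infty=By_*$, so $(x_*,y_\infty)$ solves (1.1). ∎

**Remark 2.8.** The condition in (b) cannot be weakened. For $G=B=I$, step $k$ multiplies the $i$th component of the error by $(1+1/w_{k,i})^{-1}$.

### 2.3. Divergence analysis

Let $4\le s\le m$, and put

$$
\beta=m-s+2,\qquad L=\beta^{2^{s-3}}\ge4,\qquad\eta=(L-1)^{-1/2}<\pi/4 .
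$$

For $0\le\theta<\pi/4$, let

$$
J=I_{s-2}\oplus J_2,\qquad J_2=\begin{pmatrix}1&\tan\theta\\-\tan\theta&1\end{pmatrix}.
$$

If $V$ has full column rank, the *relaxation* $R_V=I-V(V^TJV)^{-1}V^TJ$ depends only on the range of $V$, and it does so continuously. We use the same notation in the plane, with $J_2$ in place of $J$.

We first show that $L$ planar relaxations can produce growth. We then imitate all of them with only $m$ vectors in $\mathbb R^s$.

**Lemma 2.9.** *Let $a_i=(1,\,2\eta i-1/\eta)$ for $0\le i<L$, and let $\Pi=R_{a_0}R_{a_{L-1}}\cdots R_{a_1}$. There are $\gamma_0,\dots,\gamma_{L-1}\in(0,2\eta)$ with sum $\pi$ such that $\Pi$ has the eigenvalue*

$$
-\prod_{i=0}^{L-1}\frac{\cos(\gamma_i-\theta)}{\cos\theta}.
$$

*For $\theta=\eta$, its modulus exceeds $1$.*

*Proof.* Let $\phi_i$ be the polar angle of $a_i$, let $\phi_L=\phi_0+\pi$, and put $\gamma_i=\phi_{i+1}-\phi_i$. The slopes run from $-1/\eta$ to $1/\eta$ in increments of $2\eta$. Hence $\gamma_i<2\eta$ for $i<L-1$, and $\gamma_{L-1}=2\arctan\eta<2\eta$.

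Let $b_i$ be the unit vector with polar angle $\phi_i+\pi/2+\theta$, and put $a_L=-a_0$. Then $R_{a_i}$ projects along $a_i$ onto the span of $b_i$. Comparing components orthogonal to $a_{i+1}$ gives

$$
R_{a_{i+1}}b_i=\frac{\cos(\gamma_i-\theta)}{\cos\theta}\,b_{i+1}.
$$

Since $b_L=-b_0$, the formula follows. For $\theta=\eta$ we have $|\gamma_i-\theta|<\theta$, so every factor exceeds $1$. ∎

**Lemma 2.10.** *If $a,b\in\mathbb R^s$ are linearly independent, then $(R_aR_b)^k\to R_{(a\ b)}$ as $k\to\infty$.*

*Proof.* Let $V=(a\ b)$ and $S=V^TJV$. The product $R_aR_b$ is the identity on the nullspace of $V^TJ$. The range of $V$ is a complementary invariant subspace, on which the eigenvalues are $0$ and $S_{12}S_{21}/(S_{11}S_{22})$.

Write $S_{12}=\alpha+\alpha'$ and $S_{21}=\alpha-\alpha'$. Since $S$ has angle at most $\theta<\pi/4$, both $\alpha^2$ and $\alpha'^2$ are less than $S_{11}S_{22}$. Thus $|S_{12}S_{21}|<S_{11}S_{22}$. ∎

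**Lemma 2.11.** *For every $\epsilon>0$ there are a matrix $C\in\mathbb R^{s\times m}$ of rank $s$, with nonzero columns $c_i$, and a finite product of the matrices $R_{c_i}$ that lies within $\epsilon$ of $0_{s-2}\oplus\Pi$.*

*Proof.* Number the coordinates $0,\dots,s-1$, with unit vectors $e_0,\dots,e_{s-1}$. Put $r=s-3$ and $\beta_l=\beta^{2^{l-1}}$, so that $\beta_{l+1}=\beta_l^2$ and $\beta_{r+1}=L$. Define

$$
\begin{aligned}
v_j^{(0)}&=\big(0,(-\beta_1)^j,\dots,(-\beta_r)^j,1,0\big)&&(0\le j\le r),\\
v_j^{(l)}&=v_{j+1}^{(l-1)}+\beta_lv_j^{(l-1)}&&(1\le l\le r,\ 0\le j\le r-l).
\end{aligned}
$$

With $i$ ranging over integers, let

$$
\begin{aligned}
\mathcal V_0&=\{e_0+v_j^{(0)}:0\le j\le r\}\cup\{e_0-ie_{s-1}:0\le i<\beta\},\\
\mathcal V_{l+1}&=\{v_j^{(l)}+ie_{s-1}:0\le j\le r-l,\ 0\le i<\beta_{l+1}\}\qquad(0\le l\le r).
\end{aligned}
$$

These sets have four properties.

1. The set $\mathcal V_0$ has $r+1+\beta=m$ members. It spans $\mathbb R^s$, because the Vandermonde matrix with nodes $-\beta_1,\dots,-\beta_r,1$ is nonsingular.
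2. The first nonzero coordinate of each member of $\mathcal V_l$ is coordinate $l$. Indeed, for $1\le t\le r$, coordinate $t$ of $v_j^{(l)}$ is $(-\beta_t)^j\prod_{i=1}^l(\beta_i-\beta_t)$, and coordinate $r+1$ is $\prod_{i=1}^l(1+\beta_i)$.
3. Each member of $\mathcal V_{l+1}$ is a linear combination of two members of $\mathcal V_l$, which we call its parents. For $l=0$ it is a difference. For $l\ge1$, write $i=i_1+\beta_li_2$ with $0\le i_1,i_2<\beta_l$ and use the recurrence. By property 2, the parents are linearly independent.
4. The members of $\mathcal V_{r+1}$ lie in the plane of the last two coordinates. There they have the form $(\alpha,i)$, $0\le i<L$, with a common $\alpha>0$. Some nonsingular $2\times2$ matrix $T_2$ therefore maps them to $a_0,\dots,a_{L-1}$.

Consider scalings $T=\operatorname{diag}(\tau_0,\dots,\tau_r)\oplus T_2$ with all $\tau_l>0$. An *$l$-word* is a nonempty product of matrices $R_{Tv}$ with $v\in\mathcal V_l$ and a common scaling $T$. We show by downward induction that $I_l\oplus0_{s-2-l}\oplus\Pi$ lies in the closure of the set of $l$-words. For $l=r+1$ it is itself a word, by property 4.

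Take an $(l+1)$-word $Z$ with scaling $T$. By property 2, $Z$ does not depend on $\tau_l$. For each factor $R_{Tv}$, let $v',v''$ be the parents of $v$. As $\tau_l\to\infty$,

$$
\operatorname{span}\{Tv',Tv''\}=\operatorname{span}\{Tv',Tv\}\longrightarrow\operatorname{span}\{e_l,Tv\}.
$$

We have $Je_l=J^Te_l=e_l$ and $Tv\perp e_l$. Hence

$$
R_{(Tv'\ Tv'')}\longrightarrow(I-e_le_l^T)R_{Tv}=R_{Tv}(I-e_le_l^T).
$$

Replace each factor of $Z$ by the corresponding $R_{(Tv'\ Tv'')}$. For fixed $\tau_l$, the new product is a limit of $l$-words by Lemma 2.10. As $\tau_l\to\infty$, it tends to $(I-e_le_l^T)Z$, which therefore lies in the closure of the $l$-words. Letting $Z$ tend to $I_{l+1}\oplus0_{s-3-l}\oplus\Pi$ completes the induction.

Finally, take a $0$-word within $\epsilon$ of $0_{s-2}\oplus\Pi$, and let the columns of $C$ be the members of $T\mathcal V_0$. ∎

**Theorem 2.12.** *Suppose $4\le s\le m$. There are $G\in\mathbb R^{m\times m}$ of angle at most $\eta$, $B\in\mathbb R^{m\times m}$ of rank $s$, and a periodic sequence of positive diagonal weights with the following property. For $f=0$ and $g=0$, the sequence $x_k$ of Algorithm 1 is unbounded for every $y_0$ outside a proper subspace.*

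*Proof.* Take $\theta=\eta$. By Lemmas 2.9 and 2.11 and continuity of the spectral radius, there is a $C$ of rank $s$ for which some product of the $R_{c_i}$ has spectral radius greater than $1$. Set

$$
G=J^{-1}\oplus I_{m-s},\qquad B=\begin{pmatrix}C\\0\end{pmatrix}.
$$

Then $B^TG^{-1}B=C^TJC$. As in (2.1), $z_k=Cy_k$ satisfies $z_{k+1}=(I+CW_k^{-1}C^TJ)^{-1}z_k$.

Let all weights except the $i$th tend to infinity, and then let the $i$th tend to zero. By the Sherman–Morrison formula, the iteration matrix tends to $R_{c_i}$. Hence some finite product of iteration matrices with positive weights has spectral radius greater than $1$. Repeat these weights periodically. The vectors $z_0$ with bounded orbits form a proper subspace. The claim follows because $C$ is onto and $x_k=-(Jz_k,0)$. ∎

Since $\eta\le2L^{-1/2}$, Theorems 2.7 and 2.12 answer the question of section 1.

**Theorem 2.13.** *The critical angle satisfies (1.2). In particular,*

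$$
\log\frac1{\theta(m,s)}=\Theta(2^s\log m)\qquad\text{uniformly for }4\le s\le m/2,
$$

*and for $B$ of full column rank,*

$$
\log_2\log_2\frac1{\theta(m,m)}=m+O(\log\log m).
$$

**Remark 2.14.** For ten independent constraints, (1.2) gives $\theta(10,10)\le2^{-63}$, which is below the unit roundoff of double precision. This is a worst-case statement. The construction uses successive extreme scalings and places no bound on the period or on the ratios of the weights.

**Remark 2.15.** Diagonal structure is essential for Theorem 2.7. Take $B=I_2$ and $G=J_2^{-1}$. With general SPD weights, $W_k^{-1}$ can approximate any large multiple of $aa^T$, so every $R_a$ is a limit of iteration matrices. Lemma 2.9 holds for every integer $L\ge4$, and it then gives divergence at arbitrarily small positive angles.

## 3. Inexact and related algorithms

### 3.1. Inexact augmented Lagrangian algorithm

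Let $r_k=A(x_k,y_k)-(f,g)$. Following [5], the inexact algorithm subtracts from $(x_k,y_k)$ any vector $\Psi_k$ with $\|r_k-M_k\Psi_k\|\le\delta\|r_k\|$.

**Theorem 3.1.** *Suppose $G$ has angle at most $m^{-20\cdot2^s}$, and let $0<\underline w\le\bar w$. There is a $\delta_0>0$, depending only on $A$, $\underline w$ and $\bar w$, such that the inexact algorithm converges R-linearly to a solution of (1.1) whenever $\delta\le\delta_0$ and all $w_{k,i}\in[\underline w,\bar w]$.*

*Proof.* Let $T_k=I-AM_k^{-1}$. As in [5],

$$
r_{k+1}=T_kr_k+AM_k^{-1}(r_k-M_k\Psi_k),
$$

and both terms lie in the range of $A$.

For the exact algorithm, $r_k=(0,C^TJz_k)$ when $k\ge1$. Also, $z_0$ is a linear function of $r_0$, because $\operatorname{Null}(A)=\{0\}\times\operatorname{Null}(B)$. By (2.10), there are $\kappa\ge1$ and $q\in(0,1)$ such that $\|T_{k-1}\cdots T_0r\|\le\kappa q^k\|r\|$ for all admissible weights and all $r$ in the range of $A$.

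On that range, define $\|r\|_\#=\sup q^{-k}\|T_{k-1}\cdots T_0r\|$, the supremum being over $k\ge0$ and all admissible weights. Then $\|r\|\le\|r\|_\#\le\kappa\|r\|$ and $\|T_kr\|_\#\le q\|r\|_\#$. By compactness, $\|M_k^{-1}\|\le\kappa'$ for some $\kappa'$. Hence

$$
\|r_{k+1}\|_\#\le(q+\delta\kappa\kappa'\|A\|)\|r_k\|_\#,
$$

and the factor is less than $1$ for small $\delta$. The iterates converge because $\|\Psi_k\|\le\kappa'(1+\delta)\|r_k\|$. ∎

### 3.2. Gauss–Seidel relaxation and products of projections

For a system $Sy=b$, a Gauss–Seidel step changes one unknown $y_i$ so that the $i$th equation holds.

**Corollary 3.2.** *If $S\in\mathbb R^{m\times m}$ has angle at most $m^{-20\cdot2^m}$, Gauss–Seidel relaxation converges to the solution for every ordering in which each index occurs infinitely often. For $m\ge4$, it can diverge for a matrix of angle at most $2^{1-2^m/16}$ and a periodic ordering of this kind.*

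*Proof.* Write $S=C^T(I+K)C$ and $z=C(y-S^{-1}b)$. A step replaces $z$ by $z'=R_{c_i}z$. Here $z'-z$ is a multiple of $c_i$, and $\langle c_i,Jz'\rangle=0$. Thus (2.2) holds with $d_k=0$, and $(z,z')$ is a $0$-step of size $\sqrt2\|z'-z\|$ with anchor $Jz'$. The proof of Theorem 2.7(a) shows that $z_k$ converges. Each $\langle c_i,Jz_k\rangle$ vanishes infinitely often, so the limit is zero.

For the second claim, take $s=m$ and $\theta=\eta$ in Lemma 2.11, and put $S=C^TJC$. For small $\epsilon$, the product has spectral radius greater than $1$. It also has no eigenvalue $1$, because $\Pi$ has rank one. It therefore uses every index, since a product that omitted one would fix a nonzero vector. ∎

Let $\kappa(m,s)$ be the least constant such that

$$
\|z_0-z_N\|^2\le\kappa(m,s)\big(\|z_0\|^2-\|z_N\|^2\big)
$$

for every orbit of orthogonal projections onto $m$ linear hyperplanes whose normals span $\mathbb R^s$. Inequalities of this form are due to Kirchheim, Kopecká and Müller [6, 7]. Our results show that the best constant grows doubly exponentially.

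**Corollary 3.3.** *For $4\le s\le m$, we have $\frac18(m-s+2)^{2^s/16}\le\kappa(m,s)\le m^{20\cdot2^s}$.*

*Proof.* Take $J=I$. Each projection is a $0$-step of size $\|\Delta_j\|$, and $\sum\|\Delta_j\|^2=\|z_0\|^2-\|z_N\|^2$. The upper bound follows from (2.8).

For $\theta=0$, Lemma 2.9 gives a unit vector that $\Pi$ multiplies by $-\prod\cos\gamma_i<0$. Its displacement is at least $1$, and its loss of squared norm is at most $\sum\gamma_i^2\le2\pi\eta$. Letting $\epsilon\to0$ in Lemma 2.11 gives $\kappa(m,s)\ge1/(2\pi\eta)\ge\sqrt L/8$. ∎

## 4. Conclusions

With one freely varying penalty per constraint, the augmented Lagrangian algorithm tolerates a positive amount of asymmetry, regardless of conditioning. That amount is doubly exponentially small in the rank of $B$. The reason is that each additional dimension allows pairs of relaxations to imitate new ones, which can square the number of available directions.

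The bounds determine $\log(1/\theta(m,s))$ up to absolute constants for $4\le s\le m/2$. For full rank they leave a factor of order $\log m$, which we have not removed. The constants $20$ and $1/16$ have not been optimized, and the indefinite matrices $G$ allowed in [5] are not covered.

## References

[1] G. Awanou and M. J. Lai. On convergence rate of the augmented Lagrangian algorithm for nonsymmetric saddle point problems. *Appl. Numer. Math.*, 54:122–134, 2005.

[2] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

[3] P. L. Combettes and B. C. Vũ. Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization*, 63:1289–1318, 2014.

[4] P. E. Farrell, M. Neilan, C. Parker, and L. R. Scott. On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems. arXiv:2605.27069,  2026.

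[5] N. Huang, Y.-H. Dai, D. Orban, and M. A. Saunders. An inexact augmented Lagrangian algorithm for unsymmetric saddle-point systems. arXiv:2404.14636, 2024.

[6] B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 350:859–871, 2009.

[7] B. Kirchheim, E. Kopecká, and S. Müller. Monotone curves. *Math. Ann.*, 351, 2011.

[8] E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 223:175–186, 2014.

[9] A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rend. Mat. Appl.*, 14:140–163, 1954.

[10] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, 1969.

[11] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.
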